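\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\pd}{\mathsf{p}}
\newcommand{\Px}{\mathcal{P}_x}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Var}{\operatorname{Var}}
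\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Real Replica Moments and Support Recovery Exponents\\ for Unitarily Invariant Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random complex $n$-vector is observed in Gaussian noise through a right-unitarily invariant matrix. Tulino, Caire, Verd\'u and Shamai predicted the mutual information rate of this model by evaluating the moments $\E[Z^u]$ of the output density for integer $u$, under replica symmetry, and then letting $u\to0$. We determine these moments for every real $u>0$, up to a factor polynomial in $n$. The result holds for every bounded spectrum, every signal-to-noise ratio, and every input with sub-Gaussian norm, whose components need not be independent. The answer is replica symmetric. It follows that the predicted mutual information is accurate to $O(\sqrt{n\log n})$ nats, and we show that an error of order $\sqrt n$ does occur at a phase transition. For Bernoulli-Gaussian inputs we obtain the conditional R\'enyi entropy rate of the support for every order in $(0,1)$. This gives all positive guessing moments of the support, and error exponents for list recovery.
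\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing, Error Exponents, Random Matrices, R\'enyi Entropy, Replica Method, Support Recovery.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Model Setup}

We study the observation model of Tulino, Caire, Verd\'u and Shamai \cite{tcvs},
\begin{equation}\label{model}
\yv=\Am\Um\vv+\zv\in\CC^n ,
\end{equation}
whose four ingredients are independent:
\begin{itemize}
\item $\vv$ is any random vector such that, for some $\rho>0$,
\begin{equation}\label{subg}
\E\big[\exp(\|\vv\|^2/\rho)\big]\le e^n .
\end{equation}
The main example is the Bernoulli-Gaussian vector $v_i=x_ib_i$, with independent $x_i\sim\CN(0,\Px)$ and $b_i\sim$ Bernoulli-$q$, for which $\rho=2\Px$. Dependent supports $\bv$ and power-constrained codebooks are also allowed.
\item $\Am$ is diagonal, and its iid Bernoulli-$p$ entries select the measurements.
\item $\Um$ is a random $n\times n$ matrix for which $\Rm=\Um^\dagger\Am^\dagger\Am\Um$ is unitarily invariant. That is, $\Rm=\Wm^\dagger\diag(\lambda)\Wm$ with $\Wm$ Haar-distributed and independent of the spectrum $\lambda=(\lambda_1,\dots,\lambda_n)$. Haar and iid Gaussian $\Um$ are examples.
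\item $\zv\sim\CN(0,\Id)$ is the noise.
\end{itemize}

The partition function $Z=\pd(\yv|\Am,\Um)$ is the output density evaluated at the observation. For real $u>0$ we write $N=1+u$ and define $F_u$ by
\begin{equation}\label{defF}
\E[Z^u\,|\,\lambda]=(N\pi^u)^{-n}\exp\big(-uF_u(\lambda)\big).
\end{equation}
Thus $F_u$ is a conditional R\'enyi entropy of order $N$ of the output, minus that of the noise. Its limit $F_0(\lambda)$ as $u\downarrow0$ is the mutual information $I(\vv;\yv|\Am,\Um)$ for the given spectrum. Logarithms are natural.

Let $f_u(s)=F_u(s,\dots,s)$ be the same quantity for the white channel $\sqrt s\,\vv+\zv$. If $\vv$ has iid components distributed as $V_0$, then $f_u=n\iota_u$ with
\begin{equation}\label{iota}
\iota_u(s)=-\frac1u\log\Big(N\pi^u\int_\CC \pd_s(y)^N dy\Big),\qquad \iota_0(s)=I(V_0;\sqrt s\,V_0+Z_0),
\end{equation}
where $Z_0\sim\CN(0,1)$ and $\pd_s$ is the density of $\sqrt s\,V_0+Z_0$. Our aim is to express $F_u(\lambda)$, at finite $n$, through $f_u$ and the spectrum.

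\subsection{Existing results}

Claim 1 of \cite{tcvs} states that, for Bernoulli-Gaussian $\vv$, the rate $\Ic_1=\lim\frac1nI(\vv;\yv|\Am,\Um)$ is the smallest value of
\begin{equation}\label{claim}
\iota_0(\eta)+\int_0^\chi\big(\Rc(-w)-\eta\big)\,dw
\quad\text{over the solutions of}\quad \eta=\Rc(-\chi),\ \ \chi=\iota_0'(\eta).
\end{equation}
Here $\Rc$ is the R-transform of the limiting spectrum, and $\iota_0'$ is the scalar MMSE \cite{gsv}. The information about the support is $\Ic=\Ic_1-\Ic_2$, where $\Ic_2$ is the rate when the support is known. The claim extends the replica analyses in \cite{tanaka,gv,tuk}. Its derivation assumes replica symmetry, continues from integer to real $u$, and exchanges the limits in $u$ and $n$.

The rigorous literature concerns the limit $u=0$, mostly for real-valued models. Formula \eqref{claim} was proved for iid Gaussian matrices by Reeves and Pfister \cite{rp} and by Barbier, Macris, Dia and Krzakala \cite{bmdk}, and for certain matrix products with a Gaussian factor in \cite{bmmk}. The closest result is that of Li, Fan, Sen and Wu \cite{lfsw}. They prove it for rotationally invariant matrices whose spectrum lies in a sufficiently short interval, a regime in which the fixed point is unique. Recent work on general spectra, such as \cite{cakmak}, takes replica symmetry as an ansatz. For Ising spin glasses, the limiting pressure with orthogonally invariant couplings has been obtained at all temperatures in \cite{openai}, and real moments of the partition function with Gaussian couplings were studied by Talagrand \cite{talagrand}.

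We go beyond the limit \eqref{claim} in two ways. We determine the whole function $u\mapsto\E[Z^u]$ for $u>0$, of which \eqref{claim} describes only the slope at the origin. We also do so at finite $n$, with a logarithmic error in the exponent. We know of no earlier result of either kind for non-Gaussian inputs and general spectra.

Several ideas in the proof are borrowed. Bounding fluctuations through the second-order condition at a contact point is due to Mourrat \cite{mourrat}; see \cite{cmx} for its use in inference. Our upper bound is a discrete relative of adaptive interpolation \cite{adaptive}, and uses classical B-spline identities \cite{cs,micchelli}. The log-determinant form of the potential goes back to Opper and Winther \cite{ow}. Its relation to rank-one spherical integrals and to Dirichlet tails appears in \cite{gm,rh}.

\subsection{Organization}

Section \ref{sec:moments} states the moment formula and works out special cases. Section \ref{sec:bounds} deduces finite-$n$ bounds on the mutual information and shows that their order is nearly optimal. Section \ref{sec:support} treats guessing and list recovery of the support. The longer proofs are in the Appendices.

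\section{Moments of the partition function}\label{sec:moments}

\subsection{The replica symmetric potential}

Let $\mu$ be a probability measure on $[0,L]$, with Shannon transform $\Vc_\mu(a)=\int\log(1+ax)\,d\mu(x)$. For a nondecreasing function $g$ on $[0,\infty)$ define
\begin{equation}\label{defT}
K_\mu(s)=\sup_{a\ge0}\big\{\Vc_\mu(a)-\log(1+as)\big\},\qquad
\Tc_\mu[g]=\inf_{s>0}\big\{g(s)+K_\mu(s)\big\}.
\end{equation}
A subscript $\lambda$ refers to the empirical distribution of $\lambda$. Let $K^\sigma_\mu$ denote the supremum restricted to $a\in[0,\sigma]$. We call $g$ \emph{$\sigma$-regular on $[0,L]$} if $g(s)-\log(1+\sigma s)$ is nonincreasing there.

\begin{lemma}\label{lem:T}
If $g$ is $\sigma$-regular on $[0,L]$, then $\Tc_\mu[g]=\min_{0\le s\le L}\{g(s)+K_\mu^\sigma(s)\}$. Hence, for two such functions and two measures on $[0,L]$,
\begin{equation}\label{Tcont}
\big|\Tc_\mu[g]-\Tc_{\tilde\mu}[\tilde g]\big|\le\max_{[0,L]}|g-\tilde g|+\max_{[0,\sigma]}|\Vc_\mu-\Vc_{\tilde\mu}| .
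\end{equation}
\end{lemma}

\begin{IEEEproof}
The case $\mu=\delta_0$ is trivial. Otherwise, the derivative in $a$ of the first expression in braces in \eqref{defT} has the sign of $\eta(a)-s$, where
\begin{equation}\label{etaa}
\eta(a)=\int\frac{x\,d\mu(x)}{1+ax}\Big/\int\frac{d\mu(x)}{1+ax}\in(0,L].
\end{equation}
The function $\eta$ is nonincreasing, because $(1+ax)/(1+a'x)$ decreases in $x$ when $a<a'$. Therefore $K_\mu=K^\sigma_\mu$ for $s\ge\eta(\sigma)$, and both vanish for $s\ge\eta(0)$. For $s\le\eta(\sigma)$ we have $K_\mu^\sigma(s)=\Vc_\mu(\sigma)-\log(1+\sigma s)$, so $g+K_\mu^\sigma$ is nonincreasing there. Since $K_\mu\ge K_\mu^\sigma$, both infima equal the minimum over $[\eta(\sigma),\eta(0)]$.
\end{IEEEproof}

To connect $\Tc_\mu$ with \eqref{claim}, let $\mu$ be nondegenerate and put $\chi(a)=\int a(1+ax)^{-1}d\mu(x)$. Then
\[
\eta(a)=1/\chi(a)-1/a=\Rc(-\chi(a)).
\]
The supremum defining $K_\mu(\eta(a))$ is attained at $a$, so $K_\mu'(\eta(a))=-\chi(a)$. Integrating by parts from $a=0$ gives $K_\mu(\eta)=\int_0^\chi(\Rc(-w)-\eta)\,dw$. For regular and differentiable $g$, the minimizer found in Lemma \ref{lem:T} therefore solves
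\begin{equation}\label{fixed}
\eta=\Rc(-\chi),\qquad\chi=g'(\eta).
\end{equation}
Conversely, every solution has $\chi\eta<1$ by regularity, so it arises from $a=\chi/(1-\chi\eta)$. Thus $\Tc_\mu[\iota_0]$ is exactly the value prescribed by \eqref{claim}. For $\mu=\delta_x$, both equal $\iota_0(x)$.

\subsection{Moments of real order}

The following is our main result.

\begin{theorem}\label{th:main}
Let $n\ge2$, let $\vv$ satisfy \eqref{subg}, and let $\lambda\in[0,L]^n$. For every real $u\in(0,u_0]$,
\begin{equation}\label{main}
-\frac{C\log n}{u}\ \le\ F_u(\lambda)-\inf_{s>0}\big\{f_u(s)+nK_\lambda(s)\big\}\ \le\ \log(25n),
\end{equation}
where $C$ depends only on $\rho L$ and $u_0$. Moreover, for every $n\ge1$, the function $f_u/n$ is $\sigma$-regular on $[0,L]$, with $\sigma$ depending only on $\rho$, $L$ and $u_0$.
\end{theorem}

\begin{IEEEproof}
See Appendices \ref{app:calc}, \ref{app:upper} and \ref{app:lower}.
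\end{IEEEproof}

For iid inputs the theorem reads
\begin{equation}\label{iidmain}
\E[Z^u\,|\,\lambda]=n^{O(1)}\,(N\pi^u)^{-n}\exp\big(-nu\,\Tc_\lambda[\iota_u]\big),
\end{equation}
uniformly in $u\in(0,u_0]$ and $\lambda\in[0,L]^n$. The exponent is governed by the single pair $(\eta,\chi)$ in \eqref{fixed} with $g=\iota_u$. In this sense replica symmetry holds for every positive replica number. No uniqueness of the fixed point is needed, and the estimate remains valid at phase transitions.

\subsection{Special Cases}

\subsubsection{Haar-distributed $\Um$}
With $rn$ measurements the spectrum is Bernoulli-$r$. Direct maximization in \eqref{defT} gives $K_\lambda(s)=d(r\|s)$ for $s\le r$ and $K_\lambda(s)=0$ for $s\ge r$, where $d$ is the binary relative entropy. Hence
\begin{equation}\label{haarT}
\Tc_\lambda[g]=\min_{0\le s\le1}\{g(s)+d(r\|s)\}.
\end{equation}
For $u>0$, atypical numbers of measurements contribute to the unconditional moment. Their effect is to replace $d$ by the binary R\'enyi divergence
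\[
d_\alpha(p\|s)=\frac1{\alpha-1}\log\big(p^\alpha s^{1-\alpha}+(1-p)^\alpha(1-s)^{1-\alpha}\big).
\]

\begin{corollary}
For iid inputs, Haar-distributed $\Um$, fixed $p\in(0,1)$ and $0<u\le u_0$,
\[
\E[Z^u]=n^{O(1)}(N\pi^u)^{-n}\exp\Big(-nu\min_{0\le s\le1}\big\{\iota_u(s)+d_{1/N}(p\|s)\big\}\Big).
\]
\end{corollary}

\begin{IEEEproof}
The probability of $rn$ measurements is $e^{-nd(r\|p)}$ within a factor $n+1$. By \eqref{Tcont}, the value \eqref{haarT} is Lipschitz in $r$. Sum \eqref{iidmain} over $r$ and use $\min_r\{d(r\|p)/u+d(r\|s)\}=d_{1/N}(p\|s)$.
\end{IEEEproof}

\subsubsection{Gaussian $\Um$}
If $\Um$ has iid $\CN(0,1/n)$ entries, the spectrum is almost surely eventually bounded, and its limit has $\Rc(-w)=p/(1+w)$. For iid inputs, \eqref{main} and \eqref{Tcont} give, almost surely,
\[
\tfrac1nF_u(\lambda)\to\min_{s>0}\{\iota_u(s)+p\log(p/s)+s-p\}.
\]

\subsubsection{Gallager's function}
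Rescaling $\yv$ by $\sqrt N$ shows that
\[
-\log\E\Big[\int\big(\E_\vv[\pd(\yv|\vv,\Am,\Um)^{1/N}]\big)^Nd\yv\,\Big|\,\lambda\Big]=uF_u(\lambda/N).
\]
The left side is Gallager's function $E_0(u)$ for the channel \eqref{model}. Theorem \ref{th:main} thus evaluates it within $O(\log n)$ for every input satisfying \eqref{subg}.

\section{Bounds on the Mutual Information}\label{sec:bounds}

\subsection{Upper and Lower Bounds}

The explicit dependence on $u$ in \eqref{main} allows $u$ to vanish as $n$ grows.

\begin{theorem}\label{th:shannon}
If $\vv$ has iid components and satisfies \eqref{subg}, then for $n\ge2$ and $\lambda\in[0,L]^n$,
\begin{equation}\label{shannon}
-C\sqrt{n\log n}\ \le\ F_0(\lambda)-n\Tc_\lambda[\iota_0]\ \le\ \log(25n),
\end{equation}
where $C$ depends only on $\rho L$.
\end{theorem}

\begin{IEEEproof}
Let $D=-\log(\pi^nZ)\ge0$. Then $F_0=\E D-n$ and $F_u=-\frac1u\log\E e^{-uD}-\frac nu\log N$. We use Jensen's inequality, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $1-u/2\le(\log N)/u\le1$. They give
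\begin{equation}\label{smallu}
F_0-\tfrac u2\E[D^2]\ \le\ F_u\ \le\ F_0+\tfrac{nu}2 .
\end{equation}
By Jensen's inequality again, $D$ is at most the average of $\|\yv-\Am\Um\vv'\|^2$ over an independent copy $\vv'$ of $\vv$. So $\E[D^2]$ is bounded in terms of $n$ and $\rho L$. The case $n=1$ of \eqref{smallu} yields
\begin{equation}\label{iotau}
|\iota_u-\iota_0|\le Cu\quad\text{on }[0,L].
\end{equation}
Letting $u\downarrow0$ at fixed $n$ in \eqref{main} proves the upper bound. For $u\le1$, \eqref{main}, \eqref{smallu} and \eqref{iotau} give
\[
F_0\ge n\Tc_\lambda[\iota_0]-C\big(nu+u^{-1}\log n\big).
\]
Take $u=\sqrt{(\log n)/n}$.
\end{IEEEproof}

For bounded spectra converging to $\mu$, \eqref{Tcont} gives $\Ic_1=\Tc_\mu[\iota_0]$, which is \eqref{claim}.

\subsection{Accuracy at a Phase Transition}

\begin{theorem}\label{th:sharp}
Let $\Um$ be Haar-distributed and $\vv$ Bernoulli-Gaussian. Then
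\[
I(\vv;\yv|\Am,\Um)=n\Ic_1+O(\sqrt{n\log n}),\qquad \Ic_1=\min_{0\le s\le1}\{\iota_0(s)+d(p\|s)\}.
\]
For every $q\in(0,\frac12]$ and all sufficiently large $\Px$, there are $p\in(0,1)$ and $c>0$ such that $I(\vv;\yv|\Am,\Um)\le n\Ic_1-c\sqrt n$ for all large $n$.
\end{theorem}

\begin{IEEEproof}
Let $rn$ be the number of measurements, and let $T(r)$ be \eqref{haarT} with $g=\iota_0$. The first statement follows from \eqref{shannon}, because $T$ is Lipschitz and $\E|r-p|\le n^{-1/2}$.

Suppose that the minimum defining $T(p)$ is attained at two points $s_1\ne s_2$. With $\theta_i=\log\frac{p(1-s_i)}{(1-p)s_i}$,
\[
T(r)\le T(p)+d(r\|p)+\min_{i=1,2}\theta_i(r-p).
\]
Here $\E\, d(r\|p)\le1/n$, while the last term has mean $-\frac12|\theta_1-\theta_2|\,\E|r-p|$, which is of order $-n^{-1/2}$. The upper bound in \eqref{shannon} then gives the second statement.

It remains to find such a $p$. Let $I(\gamma)$ be $\iota_0(\gamma)$ for $\Px=1$, and put $m(\gamma)=\gamma I'(\gamma)$. The linear MMSE bound gives $m(\gamma)\le q\gamma/(1+q\gamma)$. Suppose that the minimizer $s(p)$ is unique for every $p\in(0,1)$. Then it is continuous in $p$, and stationarity reads $p=\psi(s(p))$ with
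\[
\psi(s)=s+(1-s)\,m(s\Px).
\]
Since $s(p)\le p$ and $1-s(p)\le(1+q\Px)(1-p)$, the map $s(\cdot)$ is an increasing bijection of $(0,1)$. So $\psi$ is increasing.

If this happened for arbitrarily large $\Px$, then $m(\gamma)=\lim\psi(\gamma/\Px)$ would be nondecreasing. The chain rule gives $I(\gamma)=q\log\gamma+h(q)+o(1)$ as $\gamma\to\infty$, where $h$ is the binary entropy. Monotonicity would then force $m\le q$, and hence
\[
I(\gamma)\le\int_0^\gamma\min\{q,q/x\}\,dx=q+q\log\gamma\qquad(\gamma\ge1).
\]
This contradicts $h(q)\ge2q\log2>q$.
\end{IEEEproof}

\section{Analysis of Guessing and List Recovery}\label{sec:support}

In this section $\vv$ is Bernoulli-Gaussian with $q\in(0,1)$, and $\alpha=1/N$.

\subsection{R\'enyi entropy of the support}

Arimoto's conditional entropy of order $\alpha$ of the support is
\begin{equation}\label{arimoto}
H_u(\lambda)=\frac1u\log\E\Big[\int\Big(\sum_\bv\pd(\bv,\yv|\Am,\Um)^\alpha\Big)^Nd\yv\,\Big|\,\lambda\Big].
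\end{equation}
Write $\iota_u(s;r)$ for \eqref{iota} when the sparsity is $r$. For $t\in[0,1]$ define
\[
g_t(s)=t\log(1+\Px s),\qquad j_{u,t}(s)=\sup_{0\le r\le1}\Big\{\iota_u(s;r)-\frac Nu\,d(t\|r)\Big\}.
\]

\begin{theorem}\label{th:support}
For every $u>0$, uniformly over $\lambda\in[0,L]^n$, we have $H_u(\lambda)=n\Hc_u(\lambda)+o(n)$, where
\begin{equation}\label{Hu}
\Hc_u(\mu)=\max_{0\le t\le1}\Big\{h(t)-\frac{d(t\|q)}u+\Tc_\mu[g_t]-\Tc_\mu[j_{u,t}]\Big\}.
\end{equation}
The function $\Hc_u$ is weakly continuous in $\mu$, and $\Hc_u(\mu)\to h(q)-\Ic$ as $u\downarrow0$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:support}.
\end{IEEEproof}

\subsection{Guessing moments and error exponents}

Order the supports by decreasing posterior probability, and let $G$ be the rank of the true one. The best list of at most $e^{n\ell}$ supports misses $\bv$ with probability $\PP[G>e^{n\ell}]$.

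\begin{corollary}
Let the spectra be deterministic, lie in $[0,L]$, and converge to $\mu$. Put $E(\ell)=\sup_{u>0}u(\ell-\Hc_u(\mu))$.
\begin{enumerate}
\item For every $u>0$, $\frac1n\log\E[G^u]\to u\Hc_u(\mu)$.
\item For every $\ell$, $\liminf-\frac1n\log\PP[G>e^{n\ell}]\ge E(\ell)$, and $E(\ell)>0$ when $\ell>h(q)-\Ic$.
\item If $u\mapsto u\Hc_u(\mu)$ has derivative $\ell$ at some $u>0$, then $-\frac1n\log\PP[G>e^{n\ell_n}]\to E(\ell)$ for some sequence $\ell_n\to\ell$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Ar\i kan \cite{arikan} proved that, for a distribution $(P_i)$ on $M$ points, the $u$-th moment of the rank lies between $(1+\log M)^{-u}(\sum_iP_i^\alpha)^N$ and $(\sum_iP_i^\alpha)^N$. Applying this to the posterior gives 1). Markov's inequality and the last part of Theorem \ref{th:support} give 2).

For 3), tilt the law by $G^u/\E[G^u]$. By differentiability and the Chernoff bound, there are $\varepsilon_n\to0$ such that $|\frac1n\log G-\ell|<\varepsilon_n$ with tilted probability tending to one. With $\ell_n=\ell-\varepsilon_n$ and $n$ large,
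\[
\tfrac12\E[G^u]\,e^{-nu(\ell+\varepsilon_n)}\le\PP[G>e^{n\ell_n}]\le\E[G^u]\,e^{-nu\ell_n}.
\]
Finally $E(\ell)=u(\ell-\Hc_u(\mu))$, because $u\Hc_u(\mu)$ is convex in $u$ by 1).
\end{IEEEproof}

For Haar-distributed $\Um$ with Bernoulli-$p$ sampling, sum over the number of measurements. This shows that 1) holds with $\Hc_u(\mu)$ replaced by $\max_r\{\Hc_u(\text{Bernoulli-}r)-d(r\|p)/u\}$.

\section{Conclusion}

For unitarily invariant sensing, the replica symmetric potential gives every positive moment of the partition function up to a polynomial factor. The mutual information formula of \cite{tcvs} is the limiting case $u\downarrow0$, and the moments give its finite-size error up to a factor $\sqrt{\log n}$ in the Haar model. They also determine the R\'enyi entropy rates of the support of order below one.

Our results require unitary invariance, which is stronger than the freeness assumed in \cite{tcvs}, and the moments are averages over the Haar matrix. We do not treat negative $u$, mismatched estimators or deterministic DFT matrices. We have shown that $E(\ell)$ is the exact exponent only at the slopes of $u\Hc_u$.

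\appendices

\section{Derivatives and Regularity of $F_u$}\label{app:calc}

In Appendices \ref{app:calc}--\ref{app:lower} we drop the subscript $u$. Replacing $\vv$ by $\sqrt L\,\vv$, we may assume $L=1$. A unitary change of the output reduces \eqref{model} to $\yv=\Lambda^{1/2}\Wm\vv+\zv$, with $\Lambda=\diag(\lambda)$.

For a law $\nu$ on $\CC^n$ and a matrix $\Rm\succeq0$, let $\pd$ be the density of $\Rm^{1/2}\xv+\zv$ with $\xv\sim\nu$. Set
\begin{equation}\label{J}
J_\nu(\Rm)=(N\pi^u)^n\int\pd(\yv)^Nd\yv
=\E_\tv\Big[\Big(\int e^{2\re\tv^\dagger\xv-\xv^\dagger\Rm\xv}\,d\nu(\xv)\Big)^N\Big],
\end{equation}
where $\tv\sim\CN(0,\Rm/N)$. The second form is obtained by factoring $e^{-\|\yv\|^2}$ out of $\pd$. The first form shows that $J_\nu$ is invariant under translations of $\nu$, and that $J_\nu\le1$ by Jensen's inequality. Let $J(\Rm)$ be the average over $\Wm$ of $J_\nu(\Rm)$, with $\nu$ the law of $\Wm\vv$ given $\Wm$. Then $J$ is unitarily invariant and $J(\Lambda)=e^{-uF(\lambda)}$.

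For $\lambda\in[0,2]^n$ we have $\E\|\yv\|^2\le n(1+2\rho)$. Jensen's inequality and the Gaussian bound on entropy give
\begin{equation}\label{crude}
\E[Z^u]\ge e^{u\E\log Z}\ge\big(\pi e(1+2\rho)\big)^{-nu}.
\end{equation}

It suffices to treat bounded $\vv$. Indeed, conditioning $\vv$ on a large centered ball preserves \eqref{subg}. By Minkowski's inequality, it changes $J^{1/N}$ by at most the total variation norm of the change in the law. By \eqref{crude}, $F$ then converges uniformly on $[0,2]^n$ as the radius grows. All assertions of Theorem \ref{th:main} pass to this limit, since the infimum in \eqref{main} can be restricted to $s\le1$. For bounded $\vv$, the function $J$ is continuous on $\Rm\succeq0$ and smooth on $\Rm\succ0$.

Let $\Et[\,\cdot\,]=\E[Z^u\,\cdot\,]/\E[Z^u]$. The tilt depends only on $(\Wm,\yv)$, so it does not alter the posterior law $\nu$ of $\Wm\vv$. Splitting $\tv$ in \eqref{J} into two independent Gaussian vectors gives
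\begin{equation}\label{semi}
J(\Lambda+\Delta)=J(\Lambda)\,\Et[J_\nu(\Delta)],\qquad\Delta\succeq0 .
\end{equation}
In particular, $F$ is nondecreasing in each $\lambda_k$.

Let $\xi,\xi'$ be independent samples from $\nu$, centered by the posterior mean, and let $\av{\cdot}$ denote the average over them. For Hermitian $\Delta$ put
\[
X_\Delta=\xi^\dagger\Delta\xi,\qquad Y_\Delta=\re\,\xi^\dagger\Delta\xi' .
\]
The next lemma extends to $u>0$ the derivative formulas for mutual information in \cite{gsv,pp}.

\begin{lemma}\label{lem:taylor}
For $\Lambda\succ0$ and Hermitian $\Delta$, as $\varepsilon\to0$,
\begin{equation}\label{taylor}
\frac{J(\Lambda+\varepsilon\Delta)}{J(\Lambda)}=1-\varepsilon u\,\Et\av{X_\Delta}
+\frac{\varepsilon^2u}{2N}\,\Et\big[u\av{X_\Delta^2}+u^2\av{X_\Delta}^2+2\av{Y_\Delta^2}\big]+o(\varepsilon^2).
\end{equation}
In particular, $\partial_kF=\Et\av{|\xi_k|^2}$.
\end{lemma}

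\begin{IEEEproof}
The coefficients on both sides are linear and quadratic forms in $\Delta$, so it suffices to take $\Delta\succeq0$ and $\varepsilon\downarrow0$. Let $\tv\sim\CN(0,\Delta/N)$ and $\zeta=2\re\tv^\dagger\xi$. Given $\xi$, the variable $\zeta$ is Gaussian with variance $2X_\Delta/N$, and its covariance with $2\re\tv^\dagger\xi'$ is $2Y_\Delta/N$. By translation invariance and $\av\zeta=0$,
\[
J_\nu(\varepsilon\Delta)=\E_\tv\big[\av{e^{\sqrt\varepsilon\zeta-\varepsilon X_\Delta}}^N\big],\qquad
\av{e^{\sqrt\varepsilon\zeta-\varepsilon X_\Delta}}=1+\varepsilon M_2+\varepsilon^{3/2}M_3+\varepsilon^2M_4+\cdots
\]
Here $M_2=\av{\zeta^2/2-X_\Delta}$, $M_4=\av{\zeta^4/24-\zeta^2X_\Delta/2+X_\Delta^2/2}$, and $M_3$ is odd in $\tv$. The Gaussian moment formulas give
\[
\E_\tv M_2=-\frac uN\av{X_\Delta},\qquad
\E_\tv M_4=\frac{u^2}{2N^2}\av{X_\Delta^2},\qquad
\E_\tv M_2^2=\frac{u^2\av{X_\Delta}^2+2\av{Y_\Delta^2}}{N^2}.
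\]
Expanding the $N$-th power,
\[
J_\nu(\varepsilon\Delta)=1+\varepsilon N\E_\tv M_2+\varepsilon^2\E_\tv\big[NM_4+\tfrac{Nu}2M_2^2\big]+O(\varepsilon^{5/2}).
\]
The remainder is uniform in $\nu$ because $\xi$ is bounded. Now apply \eqref{semi}.
\end{IEEEproof}

\begin{lemma}\label{lem:reg}
There is $\beta=\beta(\rho,u_0)$ such that $\sum_k\partial_kF\le\beta n$ on $(0,2]^n$, and $f/n$ is $\sigma$-regular on $[0,2]$ with $\sigma=\beta^2$.
\end{lemma}

\begin{IEEEproof}
By \eqref{crude} and $Z\le\pi^{-n}$, the density of the tilt is at most $e^{nc}$, with $c=u_0(1+\log(1+2\rho))$. Jensen's inequality, applied to $e^{\|\vv\|^2/\rho}$ and $e^{\|\zv\|^2/2}$, gives
\[
\Et\|\vv\|^2\le\rho(1+c)n,\qquad\Et\|\zv\|^2\le2(1+c)n .
\]
Take $\beta=4(1+u_0)(1+\rho)(1+c)$. Then $\sum_k\partial_kF\le\Et\|\vv\|^2\le\beta n$ and $N\Et\|\yv\|^2\le\beta n$.

Now let $\Lambda=s\Id$, let $\pd$ be the output density given $\Wm$, and put $\mathbf{e}=\yv-\sqrt s\,\E[\Wm\vv|\Wm,\yv]$. The Wirtinger derivatives are $\partial\pd/\partial y_k=-\bar e_k\pd$ and $\partial e_k/\partial y_k=1-s\av{|\xi_k|^2}$. The divergences of $\pd^N\mathbf{e}$ and $\pd^N\yv$ integrate to zero, so
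\[
N\Et\|\mathbf{e}\|^2=n-sf'(s),\qquad N\Et[\mathbf{e}^\dagger\yv]=n .
\]
The Cauchy--Schwarz inequality gives $n^2\le(n-sf')\beta n$. Hence $x=f'/n\le\beta$ satisfies $1-sx\ge1/\beta\ge x/\sigma$, which is $x\le\sigma/(1+\sigma s)$.
\end{IEEEproof}

This proves the regularity assertion of Theorem \ref{th:main}. The next lemma is the key to the lower bound.

\begin{lemma}\label{lem:ward}
Let $\lambda\in(0,\infty)^n$ take the values $\lambda_+>\lambda_-$ on nonempty index sets $S_+$ and $S_-$. Let $c_\pm$ and $-H_\pm$ be the first and second derivatives of $F$ at $\lambda$ in the direction $\mathbf 1_{S_\pm}/|S_\pm|$. Then $H_\pm\ge0$ and
\begin{equation}\label{ward}
\frac{c_--c_+}{\lambda_+-\lambda_-}-c_+c_-\le M\sqrt{H_+H_-},\qquad M=2+\frac1u+u^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $X_\pm,Y_\pm$ correspond to $\Delta=\diag(\mathbf 1_{S_\pm})/|S_\pm|$. Variances and covariances below are taken under $\Et\av{\cdot}$. Taking logarithms in \eqref{taylor} and using $u=(u+u^2)/N$, we get $c_\pm=\Et\av{X_\pm}$ and
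\begin{equation}\label{hess}
H_\pm=\frac uN\Var X_\pm+\frac{u^2}N\Var\av{X_\pm}+\frac2N\Et\av{Y_\pm^2}.
\end{equation}

Fix $k\in S_+$ and $l\in S_-$. Let $\Delta$ have entries $\omega$ at $(k,l)$ and $\bar\omega$ at $(l,k)$, with $|\omega|=1$, and zeros elsewhere. Adding $\varepsilon\Delta$ to $\Lambda$ raises $\lambda_k$ and lowers $\lambda_l$ by $\varepsilon^2/(\lambda_+-\lambda_-)+O(\varepsilon^4)$. By symmetry, $\partial_kF=c_+$ and $\partial_lF=c_-$. By unitary invariance, the coefficient of $\varepsilon^2$ in \eqref{taylor} is therefore $u(c_--c_+)/(\lambda_+-\lambda_-)$.

For this $\Delta$ we have $X_\Delta=2\re(\omega\bar\xi_k\xi_l)$ and $Y_\Delta=\re\big(\omega(\bar\xi_k\xi'_l+\xi_l\bar\xi'_k)\big)$. Averaging over $\omega\in\{1,i\}$ gives the exact identity
\[
\frac{c_--c_+}{\lambda_+-\lambda_-}=\frac1N\Et\Big[u\av{|\xi_k|^2|\xi_l|^2}+\av{|\xi_k|^2}\av{|\xi_l|^2}+u^2|\av{\bar\xi_k\xi_l}|^2+|\av{\xi_k\xi_l}|^2\Big].
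\]
Average this over $k$ and $l$, and subtract $c_+c_-$. The average of $|\av{\bar\xi_k\xi_l}|^2+|\av{\xi_k\xi_l}|^2$ equals $2\av{Y_+Y_-}$. So the left side of \eqref{ward} is at most
\[
\frac uN\Cov(X_+,X_-)+\frac1N\Cov(\av{X_+},\av{X_-})+(1+u^2)\frac2N\Et\av{Y_+Y_-}.
\]
By \eqref{hess}, $\Var\av{X_\pm}\le\Var X_\pm\le\frac NuH_\pm$ and $\frac2N\Et\av{Y_\pm^2}\le H_\pm$. The Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

\section{Proof of the Upper Bound in Theorem \ref{th:main}}\label{app:upper}

We start from a white spectrum and move the eigenvalues to their final positions one at a time.

\begin{lemma}\label{lem:step}
Let the last $m\ge2$ entries of $\lambda\in(0,\infty)^n$ be equal, and let $\lambda'$ be obtained by adding $\delta\ge0$ to one of them. Then
\[
F(\lambda')-F(\lambda)\le\log(1+\delta x),\qquad x=\frac1{m-1}\sum_{j>n-m}\partial_jF(\lambda).
\]
\end{lemma}

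\begin{IEEEproof}
Let $k$ be the modified index, $w=1+\delta x$, and $t=u\delta/(w+u)$. Rotating the last $m$ rows of $\Wm$ and of $\zv$ by the same unitary matrix preserves $Z$ and rotates $\xi$. So, under $\Et\av\cdot$, the variable $|\xi_k|^2$ is distributed as $\Theta B$, where $\Theta=\sum_{j>n-m}|\xi_j|^2$ and $B$ is an independent Beta$(1,m-1)$ variable. Using $e^{-B}\ge1-B$ and then Jensen's inequality,
\[
\Et\av{e^{-t|\xi_k|^2}}\ge\Et\av{\E_B(1-B)^{t\Theta}}=\Et\Big\langle\frac1{1+t\Theta/(m-1)}\Big\rangle\ge\frac1{1+tx}.
\]
Let $\pd$ be the density of $\sqrt\delta\,\xi_k+Z_0$ given $(\Wm,\yv)$. Gaussian integration gives
\[
\Et\int_\CC\pd(y)e^{-u|y|^2/w}dy=\frac w{w+u}\,\Et\av{e^{-t|\xi_k|^2}}\ge\frac w{w+u+u\delta x}=\frac1N .
\]
By H\"older's inequality, the left side is at most $(\Et\int\pd^N)^{1/N}(\pi w/N)^{u/N}$. Hence $N\pi^u\,\Et\int\pd^N\ge w^{-u}$. By \eqref{semi}, the left side of this inequality is $e^{-u(F(\lambda')-F(\lambda))}$.
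\end{IEEEproof}

Both $F(\lambda)$ and the infimum in \eqref{main} are continuous in $\lambda$, the latter by \eqref{Tcont} and Lemma \ref{lem:reg}. So we may assume $1\ge\lambda_1>\dots>\lambda_n>0$.

\textbf{A Dirichlet bound.} Let $E_j$ be iid exponential variables with unit mean. For $0\le k\le n-1$ and $s>\lambda_n$, put
\[
Q_k(s)=\PP\Big[\sum_{j>k}(\lambda_j-s)E_j\le0\Big]
=\sum_{j>k:\ \lambda_j<s}\ \prod_{i>k,\ i\ne j}\frac{s-\lambda_j}{\lambda_i-\lambda_j}.
\]
The second expression is classical \cite{cs}, and follows by expanding the characteristic function in partial fractions. Let $m=n-k\ge2$, and let $Q_k'$ be the left derivative. Term-by-term differentiation gives
\begin{equation}\label{spline}
Q_k(s)+\frac{\lambda_{k+1}-s}{m-1}\,Q_k'(s)=Q_{k+1}(s),\qquad\lambda_n<s\le\lambda_{k+1}.
\end{equation}
Define
\[
\Gamma_k=\inf_{s>\lambda_n}\big\{F(\lambda_1,\dots,\lambda_k,s,\dots,s)-\log Q_k(s)\big\}.
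\]
For $k\le n-2$, the function $Q_k$ is continuous, tends to $0$ as $s\downarrow\lambda_n$, and equals $1$ for $s\ge\lambda_{k+1}$. So the infimum is attained at some $s\in(\lambda_n,\lambda_{k+1}]$. There the left derivative is nonpositive, which means $\sum_{j>k}\partial_jF\le Q_k'(s)/Q_k(s)$.

By Lemma \ref{lem:step} and \eqref{spline}, raising entry $k+1$ from $s$ to $\lambda_{k+1}$ increases $F$ by at most $\log(Q_{k+1}(s)/Q_k(s))$. Hence $\Gamma_{k+1}\le\Gamma_k$. Since $Q_{n-1}=1$, we have $\Gamma_{n-1}=F(\lambda)$, and therefore
\begin{equation}\label{dirichlet}
F(\lambda)\le f(s)-\log Q_0(s)\qquad\text{for all }s>\lambda_n .
\end{equation}

\textbf{Estimate of $Q_0$.} Let $s=\eta(a)$ as in \eqref{etaa}, with $0<a<\infty$, and put $r_j=(1+as)/(1+a\lambda_j)$. Then $\sum_jr_j=n$ and $\prod_jr_j=e^{-nK_\lambda(s)}$. Also $(\lambda_j-s)r_j=(1-r_j)(1+as)/a$. The change of variables $E_j\to r_jE_j$ thus gives
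\[
Q_0(s)=e^{-nK_\lambda(s)}\,\E\big[e^X1\{X\le0\}\big],\qquad X=\sum_j(1-r_j)E_j .
\]
The variable $X$ has a log-concave density, mean zero, and standard deviation $\varsigma\le n$. Any such variable has a log-concave distribution function $\Phi$, with $\Phi(0)\ge1/e$ and $\Phi'(0)\ge1/(8\varsigma)$ \cite[Section 5]{lv}. Hence $\Phi(-t)\le\Phi(0)e^{-t/(8n)}$ for $t\ge0$, and
\[
\E\big[e^X1\{X\le0\}\big]=\int_0^\infty e^{-t}\big(\Phi(0)-\Phi(-t)\big)dt\ge\frac1{e(8n+1)}\ge\frac1{25n}.
\]
With \eqref{dirichlet}, this gives $F(\lambda)\le f(s)+nK_\lambda(s)+\log(25n)$ for $s\in[\eta(\sigma),\eta(0))$, and by continuity for $s=\eta(0)$. The proof of Lemma \ref{lem:T} shows that the infimum in \eqref{main} is attained in this interval. \hfill$\blacksquare$

\section{Proof of the Lower Bound in Theorem \ref{th:main}}\label{app:lower}

We compare $F$ with a soft minimum of Gaussian mutual informations, by a maximum principle in the eigenvalues. Take $\beta,\sigma$ from Lemma \ref{lem:reg} and $M$ from Lemma \ref{lem:ward}, and set
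\[
\kappa=1+2\sigma,\qquad\tau=3M\kappa^6,\qquad s_j=j/n\quad(0\le j<2n).
\]
For $\lambda\in(0,2)^n$ and $\mathbf a=(a_j)\in[0,\sigma]^{2n}$, define
\begin{align*}
\varphi_j&=f(s_j)+\sum_{k=1}^n\log\frac{1+a_j\lambda_k}{1+a_js_j},\qquad
\varphi=-\tau\log\sum_je^{-\varphi_j/\tau},\\
\Psi(\lambda,\mathbf a)&=F(\lambda)-\varphi-\tau\log\big(\lambda_{\min}(2-\lambda_{\max})\big).
\end{align*}
The functions $F$ and $\varphi$ are bounded. The last term is nonnegative and diverges at the boundary of $(0,2)^n$. So $\Psi$ attains its minimum.

\textbf{Every minimizer has a white spectrum.} Suppose instead that $\lambda_+=\lambda_{\max}$ exceeds $\lambda_-=\lambda_{\min}$ at a minimizer. Let $S_\pm$ be the sets of all indices where these values are taken, and let $\delta=\lambda_+-\lambda_-<2$. Let $a$ be the random variable equal to $a_j$ with probability proportional to $e^{-\varphi_j/\tau}$. In this step, $\E$, $\Var$ and $\Cov$ refer to $a$. Put
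\[
g_\pm=\frac a{1+a\lambda_\pm},\qquad V=\Var a,\qquad
\epsilon_+=\frac\tau{|S_+|(2-\lambda_+)},\qquad\epsilon_-=\frac\tau{|S_-|\lambda_-}.
\]
On $[0,\sigma]$, the maps $a\mapsto g_\pm$ have slopes in $[\kappa^{-2},1]$. Therefore
\[
\Var g_\pm\le V\le\sigma^2,\qquad\Cov(g_+,g_-)\ge V/\kappa^4 .
\]

Near the minimizer, $\Psi$ is smooth along each of the directions $\mathbf 1_{S_\pm}/|S_\pm|$, with $\mathbf a$ fixed. The first-order conditions are
\begin{equation}\label{first}
c_+=\E g_+-\epsilon_+,\qquad c_-=\E g_-+\epsilon_- .
\end{equation}
The second-order conditions are
\[
H_\pm\le\frac{\E g_\pm^2}{|S_\pm|}+\frac{\Var g_\pm+\epsilon_\pm^2}\tau .
\]
Since $\tau/|S_\pm|\le2\epsilon_\pm$, they imply
\begin{equation}\label{second}
\tau H_\pm\le w_\pm+\epsilon_\pm^2,\qquad w_\pm=V+2\sigma^2\epsilon_\pm .
\end{equation}

We now bound both sides of \eqref{ward} in terms of $\Omega=V+\epsilon_++\epsilon_-+\epsilon_+\epsilon_->0$. By \eqref{first} and the identity $g_--g_+=\delta g_+g_-$, the left side equals
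\[
\Cov(g_+,g_-)+\epsilon_+\Big(\frac1\delta+\E g_-\Big)+\epsilon_-\Big(\frac1\delta-\E g_+\Big)+\epsilon_+\epsilon_- .
\]
Because $\frac1\delta-g_+=\frac{1+a\lambda_-}{\delta(1+a\lambda_+)}\ge\frac1{2\kappa}$, this is at least $\Omega/(2\kappa^4)$.

For the right side, note that $w_\pm\le\kappa^2\Omega$. Also $w_\pm\le\sigma^2(1+\epsilon_\pm)^2$, so that $w_\pm\epsilon_\mp^2\le\sigma^2\Omega^2$. By \eqref{second},
\[
\tau^2H_+H_-\le w_+w_-+w_+\epsilon_-^2+w_-\epsilon_+^2+\epsilon_+^2\epsilon_-^2\le(\kappa^4+2\sigma^2+1)\Omega^2\le2\kappa^4\Omega^2 .
\]
Lemma \ref{lem:ward} thus gives $\Omega/(2\kappa^4)\le\sqrt2M\kappa^2\Omega/\tau$, that is, $\tau\le2\sqrt2M\kappa^6$. This contradicts the choice of $\tau$.

\textbf{Value of the minimum.} A minimizer has $\lambda=(s,\dots,s)$ with $0<s<2$. For $j=\lfloor ns\rfloor$,
\[
\varphi\le\varphi_j\le f(s_j)+n\sigma(s-s_j)\le f(s)+\sigma .
\]
Hence $\Psi\ge-\sigma$ everywhere.

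\textbf{Conclusion.} Let $\lambda\in[0,1]^n$ be the given spectrum, and let $\lambda'$ be obtained by adding $1/n$ to each entry. Choose $a_j$ to attain $K_\lambda^\sigma(s_j)$. By Lemma \ref{lem:T} applied on $[0,2]$, at the point $(\lambda',\mathbf a)$ we have
\[
\varphi_j\ge f(s_j)+nK^\sigma_\lambda(s_j)\ge n\Tc_\lambda[f/n]\qquad\text{for every }j.
\]
So $\varphi\ge n\Tc_\lambda[f/n]-\tau\log(2n)$. Moreover $\lambda'_{\min}(2-\lambda'_{\max})\ge1/(2n)$, and $F(\lambda')\le F(\lambda)+\beta$ by Lemma \ref{lem:reg}. The bound $\Psi(\lambda',\mathbf a)\ge-\sigma$ now gives
\[
F(\lambda)\ge n\Tc_\lambda[f/n]-2\tau\log(2n)-\sigma-\beta .
\]
Since $u\tau$ is bounded in terms of $\rho$ and $u_0$, this is the lower bound in \eqref{main}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:support}}\label{app:support}

We apply Theorem \ref{th:main} to two inputs that are not iid. Throughout, $t=k/n$, and error terms are uniform in $k$ and $\lambda$.

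\textbf{Supports of fixed size.} Let a superscript $(k)$ refer to the Bernoulli-Gaussian input conditioned on $|\bv|=k$. This input satisfies \eqref{subg} with $\rho=2\Px$. In the white channel with parameter $s$, let $\pd_r$, $\PP_r$ and $\Et_r$ be the output density, the law and the tilted expectation for sparsity $r$. Bayes' rule gives $\pd^{(k)}=\pd_r\,\PP_r[|\bv|=k\,|\,\yv]/\PP_r[|\bv|=k]$. Also $\PP_r[|\bv|=k]=e^{-nd(t\|r)}\PP_t[|\bv|=k]$. Whenever $d(t\|r)<\infty$, it follows that
\[
f_u^{(k)}(s)=n\Big(\iota_u(s;r)-\frac Nu d(t\|r)\Big)-\frac1u\log\frac{\Et_r\big[\PP_r[|\bv|=k\,|\,\yv]^N\big]}{\PP_t[|\bv|=k]^N}.
\]
The fraction is at most $(n+1)^N$. Under $\Et_r$ the bits $b_i$ are iid, and their mean moves continuously from $0$ to $1$ with $r$. If $r$ is chosen so that this mean is $t$, Jensen's inequality shows that the fraction is at least $1$. Hence $f_u^{(k)}=nj_{u,t}+O(\log n)$, and Theorem \ref{th:main} gives
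\begin{equation}\label{Fk}
F_u^{(k)}(\lambda)=n\Tc_\lambda[j_{u,t}]+O(\log n).
\end{equation}

The functions $\iota_u(\cdot;r)$ are $\sigma$-regular with a common $\sigma$, so $j_{u,t}$ is $\sigma$-regular too. For fixed $s$, the function $j_{u,t}(s)-\frac Nuh(t)$ is a bounded supremum of affine functions of $t\in[0,1]$, and is therefore continuous. Thus $j_{u,t}(s)$ is jointly continuous on $[0,1]\times[0,L]$. By \eqref{Tcont}, the expression maximized in \eqref{Hu} is jointly continuous in $(t,\mu)$. In particular, $\Hc_u$ is continuous.

\textbf{Determinants.} Let $\Bm=\diag(\bv)$ with $|\bv|=k$, and put
\[
D_\bv=\log\det(\Id+\Px\Bm\Rm\Bm)\in[0,n\log(1+\Px L)].
\]
For the input $\CN(0,\Px\Bm)$, the quantity \eqref{J} equals $e^{-uD_\bv}$, and $f_u=ng_t$. Theorem \ref{th:main} gives
\[
-\tfrac1u\log\E e^{-uD_\bv}=n\Tc_\lambda[g_t]+O(\log n).
\]

A $1$-Lipschitz function on the unitary group, for the Hilbert--Schmidt norm, deviates from its Haar mean by more than $x$ with probability at most $2e^{-cnx^2}$, where $c>0$ is absolute \cite{meckes}. As a function of $\Wm$, $D_\bv$ is $2\Px L\sqrt n$-Lipschitz. Let $\mathcal G$ be the event that $|D_\bv-\E D_\bv|\le n^{2/3}$ for all $2^n$ supports. Its complement has probability at most $2^{n+1}e^{-c'n^{4/3}}$, which is smaller than any exponential in $n$. Consequently, on $\mathcal G$,
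\begin{equation}\label{det}
D_\bv=n\Tc_\lambda[g_t]+o(n)\qquad\text{for all }\bv .
\end{equation}

\textbf{Assembly.} We suppress the conditioning on the matrix. Since $\yv$ is Gaussian given $\bv$,
\[
\pd(\yv|\bv)^\alpha=\pi^{n(1-\alpha)}e^{(1-\alpha)D_\bv}\,\pd(\sqrt\alpha\,\yv|\bv).
\]
After rescaling $\yv$, the integral in \eqref{arimoto} becomes
\[
(N\pi^u)^n\int\Big(\sum_\bv\PP[\bv]^\alpha e^{(1-\alpha)D_\bv}\pd(\yv|\bv)\Big)^Nd\yv .
\]
On $\mathcal G$, by \eqref{det}, the inner sum is $e^{o(n)}\sum_kw_k\pd^{(k)}(\yv)$, where $\pd^{(k)}$ now denotes the output density of \eqref{model} given $|\bv|=k$, and
\[
w_k=\binom nk\big(q^k(1-q)^{n-k}\big)^\alpha e^{(1-\alpha)n\Tc_\lambda[g_t]}.
\]
The $N$-th power of a sum of $n+1$ nonnegative terms lies between the sum of their $N$-th powers and $(n+1)^N$ times that sum. So, on $\mathcal G$, the integral is
\[
e^{o(n)}\sum_kw_k^N\,(N\pi^u)^n\int\pd^{(k)}(\yv)^Nd\yv .
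\]
This expression is always at most $e^{O(n)}$, and the integral in \eqref{arimoto} always lies in $[1,2^{nu}]$. The complement of $\mathcal G$ is therefore negligible in both expectations, and
\[
e^{uH_u(\lambda)}=e^{o(n)}\sum_kw_k^Ne^{-uF_u^{(k)}(\lambda)}.
\]
Since
\[
\log w_k^N=nu\Big(h(t)-\frac{d(t\|q)}u+\Tc_\lambda[g_t]\Big)+O(\log n),
\]
equation \eqref{Fk} and continuity in $t$ give \eqref{Hu}.

\textbf{The limit $u\downarrow0$.} For $u\le1$, the functions $\iota_u(s;r)$ are uniformly bounded on $[0,L]\times[0,1]$. By \eqref{iotau}, they converge uniformly to the continuous function $\iota_0(s;r)$. The divergence penalties therefore force $r\to t$ in the definition of $j_{u,t}$, and $t\to q$ in \eqref{Hu}. Hence
\[
\Hc_u(\mu)\to h(q)+\Tc_\mu[g_q]-\Tc_\mu[\iota_0].
\]
By \eqref{det}, $\Tc_\mu[g_q]=\lim\frac1n\E D_\bv=\Ic_2$. By Theorem \ref{th:shannon}, $\Tc_\mu[\iota_0]=\Ic_1$. The limit is thus $h(q)-\Ic$. \hfill$\blacksquare$

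\begin{thebibliography}{99}
\bibitem{tcvs} A. M. Tulino, G. Caire, S. Verd\'u and S. Shamai, ``Support recovery with sparsely sampled free random matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013; arXiv:1208.5269.
\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{tanaka} T. Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{gv} D. Guo and S. Verd\'u, ``Randomly spread CDMA: Asymptotics via statistical physics,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{tuk} K. Takeda, S. Uda and Y. Kabashima, ``Analysis of CDMA systems that are characterized by eigenvalue spectrum,'' \emph{Europhys. Lett.}, vol. 76, 2006.
\bibitem{rp} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
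\bibitem{bmdk} J. Barbier, N. Macris, M. Dia and F. Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{bmmk} J. Barbier, N. Macris, A. Maillard and F. Krzakala, ``The mutual information in random linear estimation beyond i.i.d. matrices,'' arXiv:1802.08963.
\bibitem{lfsw} Y. Li, Z. Fan, S. Sen and Y. Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' arXiv:2212.10624.
\bibitem{cakmak} B. \c{C}akmak, H. Yan, A. Fengler, G. Caire and L. Liu, ``An orthogonal approximate message passing framework for multiuser communications,'' arXiv:2606.26777.
\bibitem{openai} OpenAI, ``All-temperature pressure for orthogonally invariant Ising spin glasses,'' preprint, github.com/openai/math, 2026.
\bibitem{talagrand} M. Talagrand, ``Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis,'' \emph{J. Stat. Phys.}, vol. 126, 2007.
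\bibitem{mourrat} J.-C. Mourrat, ``Nonconvex interactions in mean-field spin glass models,'' \emph{Probab. Math. Phys.}, vol. 2, 2021.
\bibitem{cmx} H.-B. Chen, J.-C. Mourrat and J. Xia, ``Statistical inference of finite-rank tensors,'' \emph{Ann. H. Lebesgue}, vol. 5, 2022.
\bibitem{adaptive} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' arXiv:1705.02780.
\bibitem{cs} H. B. Curry and I. J. Schoenberg, ``On P\'olya frequency functions IV: The fundamental spline functions and their limits,'' \emph{J. Analyse Math.}, vol. 17, 1966.
\bibitem{micchelli} C. A. Micchelli, ``A constructive approach to Kergin interpolation in $\mathbb{R}^k$: Multivariate B-splines and Lagrange interpolation,'' \emph{Rocky Mountain J. Math.}, vol. 10, 1980.
\bibitem{ow} M. Opper and O. Winther, ``Expectation consistent approximate inference,'' \emph{J. Mach. Learn. Res.}, vol. 6, 2005.
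\bibitem{gm} A. Guionnet and M. Ma\"{\i}da, ``A Fourier view on the R-transform and related asymptotics of spherical integrals,'' \emph{J. Funct. Anal.}, vol. 222, 2005.
\bibitem{rh} C. Riou and J. Honda, ``Bandit algorithms based on Thompson sampling for bounded reward distributions,'' in \emph{Proc. Algorithmic Learning Theory}, 2020.
\bibitem{arikan} E. Ar\i kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{pp} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{lv} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol. 30, 2007.
\bibitem{meckes} E. Meckes and M. Meckes, ``Spectral measures of powers of random matrices,'' \emph{Electron. Commun. Probab.}, vol. 18, 2013.
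\end{thebibliography}

\end{document}
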